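# A Short Proof of the Equivalence Theorem for Bayesian Network Classifiers and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Feelders and Ivanovs: a Bayesian Network Classifier (BNC) structure represents the same conditional distributions as its associated Logistic Regression (LR) model precisely when its graph is subperfect. The proof treats attributes and class variables with any finite numbers of values at once.

The main simplification concerns necessity. Instead of inverting the parameter mapping and bounding its solutions, we write down an LR distribution with a single predictor that the classifier cannot represent. The verification consists of summing out variables. For sufficiency we use a known normalization argument, which we give in full.

## 1. Introduction

Bayesian network classifiers (Friedman et al., 1997) model the class and the attributes jointly, but predict with the conditional distribution of the class alone. It is therefore useful to know when these conditional distributions form a logistic regression model, since the conditional loglikelihood can then be maximized by concave optimization. Wettig et al. (2003) and Roos et al. (2005) found a sufficient condition on the graph. Feelders and Ivanovs (n.d.) attached to each structure an LR model without redundant parameters, and showed that the condition, which they call subperfectness, is both necessary and sufficient for equivalence with that model.

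Their proof takes seven lemmas and an algorithm. It expresses the LR coefficients as alternating sums of log probability ratios, and solves the resulting equations. For necessity, it shows that the algorithm can reach every solution, bounds the log probability ratios of all solutions by induction, and deduces that one coefficient is confined to an interval determined by the others.

In this paper we prove the same theorem without computing the parameter mapping, solving equations, or making estimates. The key observation is that if the conditional distribution of the class ignores the last attributes in a topological order, then the network without those attributes has the same conditional distribution. When the graph is not subperfect, such a deletion can remove a predictor on which the distribution does depend.

Section 2 fixes notation and recalls two elementary facts. Section 3 shows the argument on two small networks, and section 4 proves the theorem. We compare with earlier work in section 5 and conclude in section 6.

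## 2. Preliminaries

### 2.1. Bayesian Networks

Let $G$ be a directed acyclic graph (DAG) on the nodes $0,\dots,n$. Node $i$ carries a variable $X_i$ with values in $\{0,\dots,d_i-1\}$, where $d_i\ge 2$. The class variable is $X_0$, and $A=\{1,\dots,n\}$ indexes the attributes. We write $pa(i)$ and $ch(i)$ for the parents and children of $i$, and call $fa(i)=\{i\}\cup pa(i)$ its *family*. Put

$$
\phi(i)=fa(i)\setminus\{0\},\qquad C=\{i : 0\in fa(i)\}=\{0\}\cup ch(0).
$$

We fix a topological order $\prec$, in which parents precede their children. Words such as "before" and "last" refer to this order. Node $0$ need not be first.

A Bayesian network on $G$ is a distribution

$$
P(\mathbf x)=\prod_{i=0}^n \theta_i(x_i\mid \mathbf x_{pa(i)}), \tag{1}
$$

where each table $\theta_i$ sums to one over $x_i$. As in the original theorem, all tables are strictly positive.

The last variable occurs only in its own table, so summing it out of (1) just removes that table. Repeating this gives the following fact.

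**Truncation.** *The marginal of $P$ on an initial segment of the order is a Bayesian network on the subgraph induced by that segment.*

### 2.2. Logistic Regression

A positive conditional distribution $q(x_0\mid\mathbf x_A)$ is determined by its log odds

$$
\lambda_c(\mathbf x_A)=\ln\frac{q(c\mid \mathbf x_A)}{q(0\mid \mathbf x_A)},\qquad 1\le c\le d_0-1 .
$$

An LR model is specified by a set of functions of $\mathbf x_A$, its predictors. It consists of all $q$ for which every $\lambda_c$ is a linear combination of the predictors.

Our predictors are the *monomials*

$$
I_S^f(\mathbf x_A)=\prod_{i\in S} I\bigl(x_i=f(i)\bigr),
$$

where $S\subseteq A$, the map $f$ assigns to each $i\in S$ a nonzero value of $X_i$, and $I$ is the indicator function. The empty product is $1$. The functions $1, I(x_i=1),\dots,I(x_i=d_i-1)$ form a basis for the real functions of $x_i$. Taking products of these bases gives our second fact.

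**Basis property.** *For each $U\subseteq A$, the monomials $I_S^f$ with $S\subseteq U$ form a basis for the real functions of $\mathbf x_U$.*

## 3. Two Small Classifiers

This section is for illustration only. Let all variables be binary, and let $X_1,X_2,X_3$ be children of $X_0$.

First join the attributes by $1\to2\to3$, which gives a tree augmented naive Bayes classifier. Its LR model has predictors $1,x_1,x_2,x_3,x_1x_2,x_2x_3$. As a function of $x_0$, a member of this model is proportional to

$$
e^{x_0\beta_\emptyset}\cdot e^{x_0x_1\beta_1}\cdot e^{x_0x_2(\beta_2+\beta_{12}x_1)}\cdot e^{x_0x_3(\beta_3+\beta_{23}x_2)} .
$$

This has the shape of (1), but the factors are not normalized. The sum of the last factor over $x_3$ depends only on $x_0$ and $x_2$, so we can divide the last factor by it and multiply the preceding factor by it. Continuing to the left, and finally normalizing over $x_0$, turns every factor into a probability table.

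Now join the attributes by $1\to3\leftarrow2$ instead. Since $1$ and $2$ lie in the family of $3$, the LR model allows the log odds $x_1x_2$. Suppose a network had these log odds. They do not involve $x_3$, so they are also the log odds of $P(x_0\mid x_1,x_2)$. But summing out $X_3$ leaves a naive Bayes classifier, whose log odds have the form $u(x_1)+v(x_2)$. The function $x_1x_2$ is not of this form.

## 4. The General Case

### 4.1. The mapping

Feelders and Ivanovs associate with $G$ the collection of index sets

$$
\mathcal S=\mathcal S(G)=\{S : S\subseteq\phi(i)\text{ for some } i\in C\},
$$

and the LR model

$$
\lambda_c=\sum_{S\in\mathcal S}\sum_f \beta_S^f(c)\,I_S^f,\qquad 1\le c\le d_0-1, \tag{2}
$$

with arbitrary real coefficients. Let $M^{L(\mathcal S)}$ denote the set of conditional distributions of the form (2). Let $M^{BN(G)}$ denote the set of conditional distributions $P(x_0\mid\mathbf x_A)$ arising from (1).

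### 4.2. Subperfect graphs give equivalence

The theorem concerns graphs *restricted to the Markov blanket* of $X_0$: each attribute is adjacent to node $0$ or shares a child with it.

**Definition 1.** A DAG is *subperfect* if any two distinct non-adjacent nodes with a common child are both parents of node $0$.

**Theorem 2** (Feelders and Ivanovs). *Let $G$ be a DAG restricted to the Markov blanket of $X_0$. Then $M^{BN(G)}=M^{L(\mathcal S)}$ if and only if $G$ is subperfect.*

The two directions are Theorems 4 and 5. Both use the fact that the LR model is what the classifier becomes when its tables are no longer required to sum to one. We write $\propto$ for equality up to a positive factor that does not depend on $x_0$.

**Lemma 3.** *Let $G$ be any DAG, restricted to the Markov blanket or not. A conditional distribution $q$ belongs to $M^{L(\mathcal S)}$ if and only if*

$$
q(x_0\mid\mathbf x_A)\propto\prod_{i\in C}\psi_i(\mathbf x_{fa(i)}) \tag{3}
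$$

*for some positive functions $\psi_i$. In particular, $M^{BN(G)}\subseteq M^{L(\mathcal S)}$.*

**Proof:** By the basis property, $q$ has the form (2) exactly when there are real functions $g_i$ with

$$
\lambda_c=\sum_{i\in C} g_i(c,\mathbf x_{\phi(i)}),\qquad 1\le c\le d_0-1 .
$$

Given such functions, put $g_i(0,\cdot)=0$ and $\psi_i=\exp g_i$ to obtain (3). Conversely, given (3), take $g_i(c,\cdot)=\ln\psi_i(c,\cdot)-\ln\psi_i(0,\cdot)$. Finally, a network (1) satisfies (3) with $\psi_i=\theta_i$, because the tables of nodes outside $C$ do not involve $x_0$. $\square$

**Theorem 4.** *If $G$ is subperfect, then $M^{BN(G)}=M^{L(\mathcal S)}$.*

**Proof:** For $i\in ch(0)$, let $m(i)$ be the last parent of $i$. Since $0\preceq m(i)$, the node $m(i)$ is not a parent of $0$. By subperfectness, every other parent of $i$ is adjacent to $m(i)$ and, coming earlier, is a parent of $m(i)$. Hence

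$$
0\in pa(i)\subseteq fa(m(i)), \tag{4}
$$

and in particular $m(i)\in C$.

Take $q\in M^{L(\mathcal S)}$ and write it in the form (3). Visit the children of $0$ from last to first. At child $i$, use the current factors to form $N_i(\mathbf x_{pa(i)})=\sum_{x_i}\psi_i(\mathbf x_{fa(i)})$, and replace

$$
\psi_i\ \text{ by }\ \psi_i/N_i,\qquad \psi_{m(i)}\ \text{ by }\ \psi_{m(i)}N_i .
$$

The product is unchanged, and by (4) the new $\psi_{m(i)}$ still depends only on $\mathbf x_{fa(m(i))}$. The new $\psi_i$ sums to one over $x_i$. It is never changed again, because later steps affect only nodes before $i$.

At the end, divide $\psi_0$ by its sum over $x_0$. This sum does not depend on $x_0$, so (3) still holds. Now every $\psi_i$ is a positive probability table. Giving the nodes outside $C$ uniform tables, we obtain a network on $G$ with conditional distribution $q$. The opposite inclusion is in Lemma 3. $\square$

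### 4.3. Equivalence requires subperfectness

**Theorem 5.** *If $G$ is restricted to the Markov blanket of $X_0$ and is not subperfect, then $M^{BN(G)}\ne M^{L(\mathcal S)}$.*

**Proof:** We first find a node $j\in ch(0)$ with non-adjacent parents $a\prec b$ such that $0\preceq b$.

- If some attribute $k$ is not adjacent to $0$, it shares a child $j$ with $0$. Take $\{a,b\}=\{0,k\}$.
- Otherwise all nodes before $0$ are its parents, and all nodes after $0$ are its children. As $G$ is not subperfect, some node $j$ has non-adjacent parents $a\prec b$ that are not both in $pa(0)$. Then $0\preceq b\prec j$, so $j\in ch(0)$.

Put $S=\{a,b\}\setminus\{0\}$, and let $q$ be the conditional distribution whose log odds all equal the monomial

$$
h=\prod_{k\in S}I(x_k=1). \tag{5}
$$

Since $S\subseteq\phi(j)$, we have $q\in M^{L(\mathcal S)}$.

Suppose a network $P$ on $G$ has conditional distribution $q$. Let $D$ be the set of nodes after $b$, and let $G'$ be $G$ with $D$ deleted. The nodes $0,a,b$ remain. Thus $q$ does not depend on $\mathbf x_D$, and

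$$
P(x_0\mid\mathbf x_{A\setminus D})=\sum_{\mathbf x_D}q(x_0\mid\mathbf x_A)\,P(\mathbf x_D\mid\mathbf x_{A\setminus D})=q(x_0\mid\mathbf x_A).
$$

By truncation, $q$ is therefore the conditional distribution of a network on $G'$. Lemma 3, applied to $G'$, shows that $h$ is a linear combination of monomials with index sets in $\mathcal S(G')$. Monomials are linearly independent, so $S\in\mathcal S(G')$. This means that some family of $G'$ contains $S\cup\{0\}$, and hence both $a$ and $b$.

But $b$ is the last node of $G'$, so the only family of $G'$ containing $b$ is its own. That family does not contain $a$, since $a$ and $b$ are non-adjacent. This contradiction shows that $q\notin M^{BN(G)}$. $\square$

This completes the proof of Theorem 2.

### 4.4. Other choices of predictors

As a by-product, the example (5) shows that a different mapping cannot restore equivalence.

**Corollary 6.** *Under the assumptions of Theorem 5, $M^{BN(G)}$ is not an LR model for any choice of predictors.*

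**Proof:** If it were, its log odds vectors $(\lambda_c)_{c\ge1}$ would form a linear space. Take $j$ and $h$ as above, and a positive non-uniform distribution $p$ on the integers modulo $d_j$. For $0\le t<d_j$, consider the network whose tables are all uniform, except that $\theta_j(x_j\mid\mathbf x_{pa(j)})=p(x_j+t)$ when $x_0\ne0$ and $h=1$. Its log odds all equal $h\ln(d_j\,p(x_j+t))$.

Summing over $t$ gives $\gamma h$, where $\gamma=\sum_u\ln(d_j\,p(u))$ is negative by the inequality of arithmetic and geometric means. So the linear space contains $(h,\dots,h)$, which the proof of Theorem 5 excludes. $\square$

## 5. Related Work

Theorem 2 and the parameterization (2) are due to Feelders and Ivanovs (n.d.). Theirs is the only earlier proof of the full theorem that we know of. Its necessity part relies on a description of all network parameters that map to given LR coefficients, and so on the machinery of its sufficiency part. Here the two directions share only Lemma 3, and non-binary classes need no separate treatment.

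Wettig et al. (2003) and Roos et al. (2005) prove sufficiency for an overparameterized LR model. The idea of Theorem 4, passing each normalizing sum to a suitable parent, is theirs. It is also the classical way of converting potentials into conditional probabilities on a decomposable graph (Lauritzen & Spiegelhalter, 1988). We claim no novelty for it; Lemma 3 merely makes it apply directly to (2). Roos et al. also show that the conditional likelihood can have non-global local maxima when their condition fails. That rules out equivalence for particular graphs, whereas Theorem 5 concerns every graph that is not subperfect.

Heckerman and Meek (1997) express Bayesian network classifiers as special cases of polynomial softmax regression, and study non-redundant parameters for them. Varando et al. (2015) give polynomial representations of augmented naive Bayes classifiers, with a converse in the absence of V-structures. Ling and Zhang (2002) and Varando et al. (2018) use the graph to limit the interactions that a classifier can express. The latter authors handle V-structures by passing to the moral graph, in which the interaction (5) is permitted.

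Truncation is standard, and is the usual means of showing that a V-structure imposes an independence that the moral graph does not (Lauritzen, 1996). What we add is its use in Theorem 5. Choosing a conditional distribution that survives truncation carries this familiar argument over from joint distributions to classifiers.

## 6. Conclusion

We have proved the equivalence theorem with two operations on a product of tables. If the graph is subperfect, each normalizing sum fits into an earlier table. If it is not, summing out the last variables removes a predictor that does not involve them, and this predictor defines an LR distribution that the classifier cannot represent.
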